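# White Noise Approximation for Hazard Regression with Unknown and Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the log-hazard function is a sum of $p$-smooth functions of at most $d$ of the time and covariate variables, where $p>d/2$. Censoring and the covariate paths may be governed by any predictable mechanism. This mechanism need not be known or smooth, and it may react to the failures of other subjects. Let $w$ be a weight function bounded away from zero and infinity, and suppose that, with probability tending to one, the information in the risk set is at least that prescribed by $w$ at nearly all times. Then a single randomized transformation, which does not depend on the mechanism, converts the data into the log-hazard function plus Gaussian white noise of weight $(1-o(1))w$, with vanishing error in total variation. Conversely, if the information is at most that prescribed by $w$ and the mechanism is known and noninformative, the data can be simulated from white noise of weight $(1+o(1))w$. When $p\le d/2$ no transformation of the first kind exists, even if the mechanism is known and the noise is inflated by an arbitrary constant factor.

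*Key words and phrases.* Counting process; Functional ANOVA; Le Cam deficiency; Skorokhod embedding; Time-dependent covariates; Unsaturated model.

## 1 Introduction

Consider a survival time $T$, a censoring time $C$ and a vector $\mathbf x=(x_1,\dots,x_M)$ of covariates. Write $\lambda(t|\mathbf x)$ for the conditional hazard function of $T$ and set $\phi=\log\lambda$. In hazard regression (HARE), $\phi$ is modeled as a sum of functions of at most $d$ of the variables $t,x_1,\dots,x_M$ and is fitted with splines [Kooperberg et al. (1995a, b)]. The model is saturated when $d=M+1$ and unsaturated otherwise.

Truong and Stone (1996) obtained $L_\infty$ rates of convergence and pointwise asymptotic normality for the spline estimate in saturated models, and they left the unsaturated case open. They required $\phi$ to be $p$-smooth with $p>d/2$. The censoring distribution, on the other hand, was neither known nor smooth, and the martingale structure of the likelihood was used to identify the variance. Related results for particular estimates appear in Huang and Stone (1998), Huang (2003), Linton et al. (2003) and Cattaneo et al. (2024).

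This paper shows that these two ingredients, $p>d/2$ and the martingale structure, reduce the whole inference problem for $\phi$ to a Gaussian one, provided that the risk set remains sufficiently rich. The reduction holds for saturated and unsaturated models. It uses no knowledge of the censoring mechanism and no independence between subjects. Every estimate, test, confidence band or model selection rule for the white noise model thereby acquires a counterpart for censored data, whose distribution is the same up to a vanishing error. A converse shows that the noise level is correct to first order.

Comparisons of this kind belong to the theory of Le Cam (1986). Brown and Low (1996), Nussbaum (1996) and Brown et al. (2004) treated univariate regression, density estimation and Poisson processes. Reiß (2008) and Jirak et al. (2026) treated multivariate and additive regression. Grama and Neumann (2006) and Dalalyan and Reiß (2007) treated autoregressions and diffusions. Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance for univariate densities, and they point out that the underlying quantile coupling does not extend to higher dimensions. Our setting presents a further obstacle: the distribution of the data is unknown even when $\phi$ is given, and each failure can change the future design. We know of no published white noise reduction that allows for this.

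The proof combines several existing devices.

- Artificial events turn failures into binary responses, as in the case-base sampling of Hanley and Miettinen (2009).
- Each response is embedded in a Brownian motion. Such embeddings were used for Gaussian approximation by Grama and Neumann (2006) and Eldan et al. (2020).
- The responses are combined with recursively defined predictable weights, in the spirit of Deshpande et al. (2018).
- The quadratic variation is completed to a constant, as in Bolthausen (1982).

The main new step is an operator-valued potential, which measures the variance already spent plus the variance still needed. It controls bias and variance together, with no first-order loss, in a space whose dimension is almost the sample size.

Two limitations should be noted. The results allow a factor $1\pm n^{-c}$ in the noise level, so they do not assert that a Le Cam distance tends to zero. Also, they concern what can be done with the data, not the behavior of the HARE algorithm itself.

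Section 2 states the results. Theorems 1–3 are proved in Sections 3–5, respectively, and Section 6 contains the remaining proofs.

## 2 Statements of results

### 2.1 Counting process model

Set $\mathcal T=[0,1]$ and $\mathcal X=[0,1]^M$, and write $\mathbf z=(t,\mathbf x)$. We use the model of Aalen (1978); see also Andersen et al. (1993). On a filtered probability space, subject $i$, $1\le i\le n$, has an at-risk indicator $R_i(t)\in\{0,1\}$ and a covariate process $\mathbf X_i(t)\in\mathcal X$. Both are adapted and left-continuous with right limits. The counting processes $N_1,\dots,N_n$ have no common jumps, and $N_i$ has intensity

$$R_i(t)\,\lambda(t|\mathbf X_i(t)),\qquad \lambda=\exp\phi. \tag{2.1}$$

The data are the paths of $N_i$, $R_i$ and $R_i\mathbf X_i$ on $\mathcal T$. Right censoring corresponds to $R_i(t)=\operatorname{ind}(T_i\ge t,\,C_i\ge t)$. The model also covers recurrent events, internal covariates, and withdrawals that depend on the past of the entire sample.

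For the converse results we need a mechanism that does not involve $\phi$. A *follow-up rule* consists of the distribution of a random element $U$ of a standard Borel space, together with measurable maps that determine $R_i(t)$ and $\mathbf X_i(t)$ from $U$ and the events before time $t$. For right censoring, $U$ lists the covariates and censoring times. When the filtration is generated by $U$ and the events, the rule and $\phi$ determine the distribution of the data [Jacod (1975)].

### 2.2 Smoothness and polynomial splines

Let $\mathcal S$ be a collection of subsets of $\{0,1,\dots,M\}$ that is closed under taking subsets, with index $0$ referring to time. Let $d\ge1$ be the largest size of a member of $\mathcal S$. Fix $p>0$ and $L>1$. Let $\Phi$ be the class of functions $\sum_{s\in\mathcal S}\phi_s$, where $\phi_s$ depends only on the variables in $s$ and has Hölder norm of order $p$ at most $L$. These functions are bounded by $L_1=L\,\#\mathcal S$.

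**Condition 1** *The log-hazard function $\phi$ belongs to $\Phi$.*

For $K$ a power of two, consider the splines on $K$ equal subintervals of $[0,1]$, with a fixed degree at least $p$ and a fixed order of continuity. Let $G_K$ be the sum, over $s\in\mathcal S$, of their tensor product spaces in the variables of $s$. These spaces are nested and $\dim G_K\le CK^d$. Let $\Pi_K$ be the orthogonal projection onto $G_K$ with respect to Lebesgue measure. Then

$$\|g\|_\infty\le CK^{d/2}\|g\|_2\quad(g\in G_K),\qquad \|\phi-\Pi_K\phi\|_\infty\le CK^{-p}\quad(\phi\in\Phi). \tag{2.2}$$

The first bound holds because the orthogonal ANOVA components of $g$ are tensor product splines in at most $d$ variables. For the second, note that $\Pi_K$ acts on $\phi_s$ as a product of univariate projections. These are bounded in $L_\infty$ [de Boor (1976)], so the usual approximation bound applies [Schumaker (1981)].

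**Condition 2** *$p>d/2$, and $J=J_n$ is a power of two with $n^\beta\le J<2n^\beta$, where $1/(2p)<\beta<1/d$.*

Set $G=G_J$ and $\bar\phi=\Pi_J\phi$. Let $G^\circ$ be the space of sections $g(t|\cdot)$, $g\in G$. It does not depend on $t$ and can be regarded as a subspace of $G$.

### 2.3 Information in the risk set

**Condition 3** *$w$ is a Borel function on $\mathcal T\times\mathcal X$, possibly depending on $n$, with $L^{-1}\le w\le L$.*

The information at time $t$ is the quadratic form

$$\mathcal I_t(g)=\sum_iR_i(t)\,\lambda(t|\mathbf X_i(t))\,g^2(\mathbf X_i(t)),\qquad g\in G^\circ.$$

Consider the inequality

$$\mathcal I_t(g)\ge n\int g^2(\mathbf x)\,w(t|\mathbf x)\,d\mathbf x\qquad\text{for all }g\in G^\circ. \tag{2.3}$$

Let $\pi_-(w)$ be the probability that the set of times at which (2.3) fails has Lebesgue measure greater than $1/n$. Define $\pi_+(w)$ in the same way, with the inequality reversed. These are risk-set versions of the design condition of Truong and Stone (1996), at the resolution $J$ of Condition 2. Section 2.5 shows that $\pi_-$ and $\pi_+$ are small in the usual settings.

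### 2.4 Comparison with white noise

Let $Q_{\phi,w}$ be the distribution of the observation

$$dZ(\mathbf z)=\phi(\mathbf z)\,d\mathbf z+\{nw(\mathbf z)\}^{-1/2}\,d\xi(\mathbf z),\qquad \mathbf z\in\mathcal T\times\mathcal X,$$

where $\xi$ is standard Gaussian white noise. For probability measures, set $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A randomized transformation means a Markov kernel.

Below, $\eta=n^{-c}$, where $n\ge2$ and $c$ is any sufficiently small positive number. The threshold for $c$ depends only on $M$, $\mathcal S$, $p$, $L$, $\beta$ and the type of spline. Constants denoted by $C$ depend only on these quantities and on $c$.

**Theorem 1** *Suppose Conditions 2 and 3 hold. There is a randomized transformation of the data, depending only on $n$, $w$, $c$, $\Phi$ and the spline spaces, with the following property. For every $\phi\in\Phi$ and every model satisfying (2.1), its output $Z$ satisfies*

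$$\|\mathcal L(Z)-Q_{\phi,(1-\eta)w}\|\le\pi_-(w)+C\eta.$$

**Theorem 2** *Suppose Conditions 2 and 3 hold, and fix a follow-up rule. There is a randomized transformation, which depends on the rule but not on $\phi$, with the following property. For every $\phi\in\Phi$, it maps $Q_{\phi,(1+\eta)w}$ to a distribution within $\pi_+(w)+C\eta$ of the distribution of the data.*

Thus, for any bounded loss function, a white noise procedure gives a procedure for censored data that requires no knowledge of the follow-up rule. A white noise lower bound applies even to a statistician who knows the rule. The transformations do not depend on the loss or on any smaller class containing $\phi$. Hence adaptation to greater smoothness, or to a submodel of $\mathcal S$, carries over as well.

The restriction $p>d/2$ cannot be weakened.

**Theorem 3** *Suppose $p\le d/2$, and let $w_0$ be any positive constant. For every sequence of follow-up rules and every sequence of randomized transformations of the data, which may depend on the rules, the outputs $Z$ satisfy*

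$$\liminf_{n\to\infty}\ \sup_{\phi\in\Phi}\|\mathcal L(Z)-Q_{\phi,w_0}\|>0.$$

*If $p<d/2$, the supremum tends to one.*

### 2.5 Independent subjects and other consequences

**Proposition 1** *Suppose Conditions 1–3 hold and the processes $(R_i,\mathbf X_i)$, $1\le i\le n$, are independent. If $E\mathcal I_t(g)\ge(1+\eta)n\int g^2w\,d\mathbf x$ for almost all $t$ and all $g\in G^\circ$, then $\pi_-(w)\le C/n$. If instead $E\mathcal I_t(g)\le(1-\eta)n\int g^2w\,d\mathbf x$, then $\pi_+(w)\le C/n$.*

We say that the information density is $\iota$ if $E\mathcal I_t(g)=n\int g^2(\mathbf x)\iota(t|\mathbf x)\,d\mathbf x$ for all bounded Borel $g$. For a right-censored random sample with conditional survival density $f$ and covariate density $f_{\mathbf X}$,

$$\iota(t|\mathbf x)=f(t|\mathbf x)\,P(C\ge t|\mathbf x)\,f_{\mathbf X}(\mathbf x).$$

Theorems 1 and 2 then apply whenever $P(C\ge1|\mathbf x)$ and $f_{\mathbf X}$ are bounded away from zero and $f_{\mathbf X}$ is bounded. No smoothness of either function is needed. The two noise levels agree to first order on any family whose information densities are uniformly $(1+o(1))w$. An example is a shrinking $L_\infty$ neighborhood of a given $\phi$, with the censoring and covariate distributions held fixed.

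For an example with dependence, take covariates as above and independent survival times. Exempt each subject from early withdrawal, independently, with a fixed positive probability. Withdraw the others by any predictable rule. Then $\mathcal I_t$ lies between two sums of independent forms, and the proof of Proposition 1 gives $\pi_-(w_0)+\pi_+(w_1)\to0$ for some positive constants $w_0$ and $w_1$.

The weight need not be specified in advance.

**Corollary 1** *Suppose Conditions 1 and 2 hold and the subjects are independent and identically distributed. Suppose $2/L\le\iota\le L/2$ and $\iota$ has a given modulus of continuity. There is a randomized transformation, depending on neither $\phi$ nor $\iota$ nor the censoring mechanism, whose output $(\hat w,Z)$ satisfies*

$$\|\hat w-\iota\|_\infty=o_p(1),\qquad\|\mathcal L(Z\,|\,\hat w)-Q_{\phi,\hat w}\|=o_p(1),$$

*uniformly under these assumptions.*

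The next result gives uniform rates and normality in unsaturated models, for a randomized estimate.

**Corollary 2** *Suppose Conditions 1–3 hold and $\pi_-(w)\to0$. Let $Z$ be as in Theorem 1 and set $\tilde\phi=\Pi_KZ$. Uniformly in $K$, the distribution of the function $\tilde\phi-\Pi_K\phi$ is within $o(1)$ in total variation of a known centered Gaussian distribution. If $K\asymp(n/\log n)^{1/(2p+d)}$, then*

$$\|\tilde\phi-\phi\|_\infty=O_p\big(\{(\log n)/n\}^{p/(2p+d)}\big).$$

Unlike the maximizer of the expected log-likelihood, the centering $\Pi_K\phi$ does not depend on the censoring.

## 3 Proof of Theorem 1

Conditions 1–3 are in force, and we may assume that $n$ is large. An event is called negligible if its probability is $O(n^{-k})$ for every $k$. We write $\preceq$ for the usual order on symmetric operators and $I$ for the identity.

We use Bernstein's inequality for counting process martingales [van de Geer (1995)]. If the jumps are bounded by $h$ and the predictable variation by $v$, then a deviation of size $y$ has probability at most $2\exp\{-y^2/(2v+2hy)\}$. We also need an operator version, whose proof follows a familiar pattern [compare Tropp (2012) and Bacry et al. (2018)].

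**Lemma 1** *Let $\Psi_t$, $t_0\le t\le1$, be an adapted process of symmetric operators in dimension $k$, with nonrandom initial value. Suppose it has finitely many jumps $\Xi$, with intensity measure $\nu_t(d\Xi)$, and is absolutely continuous between them with derivative $\Psi_t'$. Let $\theta,\epsilon>0$ and let $\sigma\le1$ be a stopping time. Suppose that, for almost all $t\le\sigma$,*

$$\theta\Psi_t'+\int(e^{\theta\Xi}-I)\,\nu_t(d\Xi)\preceq\chi_tI,$$

*where $\chi\ge0$ is predictable and $\int_{t_0}^\sigma\chi_t\,dt\le1$. Then the probability that the largest eigenvalue of $\Psi_t$ exceeds its initial value by at least $\epsilon$, for some $t\le\sigma$, is at most $ke^{1-\theta\epsilon}$.*

*Proof.* The Golden–Thompson inequality gives $\operatorname{tr}e^{\theta\Psi+\theta\Xi}\le\operatorname{tr}(e^{\theta\Psi}e^{\theta\Xi})$. The drift of $\operatorname{tr}e^{\theta\Psi_t}$ is therefore at most

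$$\operatorname{tr}\Big[e^{\theta\Psi_t}\Big\{\theta\Psi_t'+\int(e^{\theta\Xi}-I)\,\nu_t(d\Xi)\Big\}\Big]\le\chi_t\operatorname{tr}e^{\theta\Psi_t}.$$

Hence $\exp(-\int_{t_0}^t\chi)\operatorname{tr}e^{\theta\Psi_t}$, stopped at $\sigma$, is a nonnegative supermartingale. The maximal inequality completes the proof.

### Preliminary estimates

Fix $p'\in(d/2,p)$ and set

$$a=(1-p'/p)/12,\qquad t_0=n^{a-1}.$$

Let $\Omega_0$ be the event that (2.3) fails on a set of times of measure at most $1/n$. Call a time $t$ *regular* if

$$\sum_iR_i(t)\,g^2(\mathbf X_i(t))\ge L^{-1}e^{-L_1}\,n\int g^2\,d\mathbf x\qquad\text{for all }g\in G^\circ. \tag{3.1}$$

Regularity can be checked from the data, and it is implied by (2.3).

**Lemma 2** *Let $[t_1,t_2]\subset\mathcal T$ with $m=n(t_2-t_1)\ge n^{a/2}$. There is an estimate $\hat\psi\in\Phi$, based on the data in this interval, such that on $\Omega_0$, apart from a negligible event,*

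$$\frac1{t_2-t_1}\int_{t_1}^{t_2}\!\!\int(\hat\psi-\phi)^2\le Cm^{-1/4},\qquad\sup_{[t_1,t_2]\times\mathcal X}|\hat\psi-\phi|\le Cm^{-1/16}.$$

*Proof.* The class $\Phi$ has an $m^{-1/4}$-net in $L_\infty$ whose cardinality has logarithm at most $Cm^{d/(4p)}\le Cm^{1/2}$ [Kolmogorov and Tikhomirov (1959)]. Let $\hat\psi$ maximize over this net the log-likelihood

$$\sum_i\int_{t_1}^{t_2}(\psi\,dN_i-R_ie^\psi dt)=\sum_i\int_{t_1}^{t_2}\psi\,(dN_i-R_ie^\phi dt)+\sum_i\int_{t_1}^{t_2}R_i(\psi e^\phi-e^\psi)\,dt.$$

Here and below, functions in the $i$th summand are evaluated at $(t,\mathbf X_i(t))$.

By Bernstein's inequality, the first sum on the right is at most $Cm^{3/4}$ in absolute value throughout the net, apart from a negligible event. The function $\psi e^\phi-e^\psi$ falls short of its value at $\psi=\phi$ by an amount comparable to $(\psi-\phi)^2$. Comparing $\hat\psi$ with a point of the net nearest to $\phi$, we get

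$$\sum_i\int_{t_1}^{t_2}R_i(\hat\psi-\phi)^2\,dt\le Cm^{3/4}.$$

At regular times, apply (3.1) to the section of $\Pi_J(\hat\psi-\phi)$ and use (2.2). On $\Omega_0$ the other times have measure at most $1/n$. Thus

$$n\int_{t_1}^{t_2}\!\!\int(\hat\psi-\phi)^2\le C(m^{3/4}+mJ^{-2p}+1),$$

which gives the first bound.

Now rescale $[t_1,t_2]$ to $[0,1]$, which does not increase Hölder norms. By (2.2), the supremum is at most $C(K^{d/2}m^{-1/8}+K^{-p})$ for every $K$. Optimizing over $K$ and using $2p/(2p+d)>1/2$ gives the second bound.

**Lemma 3** *There are a constant $b>1/4$ and a predictable function $\alpha(t|\mathbf x)$, computed from the data, such that $|\alpha|\le L_1$ and, on $\Omega_0$ apart from a negligible event,*

$$\sup_{\mathbf x}|\alpha(t|\mathbf x)-\phi(t|\mathbf x)|\le C(nt)^{-b},\qquad t_0\le t\le1. \tag{3.2}$$

*Proof.* Each estimate in this proof is first defined at the points $(t,\mathbf x)$ of a grid of mesh $1/n$, using the data on $[0,t]$, and is truncated to $[-L_1,L_1]$. At times in $(t,t+1/n]$ we use the value at time $t$ and at a nearest covariate grid point. This extension is predictable. Since $p>1/2$, it adds at most $Cn^{-1/2}$ to the error. Values left undefined at early times are set to zero.

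Say that an estimate has exponent $b$ if the bound in (3.2) holds, on $\Omega_0$ apart from a negligible event, whenever $nt$ exceeds a fixed multiple of $n^{a/2}$. Lemma 2, applied to the intervals $[t/2,t]$, gives exponent $1/16$. Fix $r$ with $1<r<4p/(2p+d)$. It suffices to construct, from an estimate $\alpha$ of exponent $b\le1/4$, an estimate of exponent $rb$.

Fix a grid point $\mathbf z$ with time coordinate $t$. Set $m=nt$, and let $\operatorname{av}$ denote the average over $u\in[t/2,t]$. Transport $\Pi_K$ to the box $[t/2,t]\times\mathcal X$ by rescaling, and let $k$ be its kernel at $\mathbf z$. By (2.2),

$$\operatorname{av}\int k^2\,d\mathbf x\le CK^d,\qquad\Big|\operatorname{av}\int k\phi\,d\mathbf x-\phi(\mathbf z)\Big|\le CK^{-p}.$$

We use least squares weights of the kind introduced by Aalen (1980). At a regular time $u$, let $(\omega_i(u))$ be the vector of least Euclidean norm that is supported on the risk set and satisfies

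$$\sum_i\omega_i(u)\,g(\mathbf X_i(u))=\int k(u|\mathbf x)\,g(\mathbf x)\,d\mathbf x,\qquad g\in G^\circ.$$

By (3.1) it exists, and $\sum_i\omega_i^2(u)\le Cn^{-1}\int k^2(u|\mathbf x)\,d\mathbf x$. At other times set $\omega_i=0$. These weights are predictable, and

$$\operatorname{av}\sum_i\omega_i^2\le CK^d/n,\qquad\operatorname{av}\sum_i|\omega_i|\le CK^{d/2}.$$

Set $\tilde\omega_i=\omega_i\operatorname{ind}(|\omega_i|\le tK^{d/2}m^{-1/2})$. The first of these bounds gives

$$\operatorname{av}\sum_i|\omega_i-\tilde\omega_i|\le CK^{d/2}m^{-1/2}.$$

Define

$$\alpha^+(\mathbf z)=\frac2t\sum_i\int_{t/2}^t\tilde\omega_i\,\{(\alpha-1)\,du+e^{-\alpha}\,dN_i\}.$$

The martingale part of this expression has jumps at most $CK^{d/2}m^{-1/2}$ and predictable variation at most $CK^d/m$. Apart from a negligible event, it is at most $K^{d/2}m^{-1/2}\log^2n$ in absolute value at every grid point.

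The compensator is $\operatorname{av}\sum_i\tilde\omega_i(\alpha-1+e^{\phi-\alpha})$. We turn it into $\operatorname{av}\int k\phi\,d\mathbf x$ in four steps.

1. Replacing $\alpha-1+e^{\phi-\alpha}$ by $\phi$ costs at most $CK^{d/2}m^{-2b}$.
2. Replacing $\tilde\omega_i$ by $\omega_i$ costs at most $CK^{d/2}m^{-1/2}$.
3. At regular times, replacing $\sum_i\omega_i\phi$ by $\int k\phi\,d\mathbf x$ costs at most $CK^{d/2}J^{-p}$, since the replacement is exact for $\bar\phi$.
4. The remaining times form a fraction at most $2/m$ of the interval. By the Schwarz inequality, including them costs at most $CK^{d/2}m^{-1/2}$.

Since $2b\le1/2$ and $J^{-p}\le n^{-1/2}$,

$$|\alpha^+(\mathbf z)-\phi(\mathbf z)|\le C(K^{-p}+K^{d/2}m^{-2b}\log^2n).$$

With $K\asymp m^{4b/(2p+d)}$ and $m\ge n^{a/2}$, this is at most $Cm^{-rb}$. The proof of Lemma 3 is complete.

### Operators on the spline space

Give $G$ the inner product $\langle g,h\rangle=n\int ghw$, with norm $|\cdot|$. Let $v_{\mathbf z}\in G$ represent evaluation at $\mathbf z$, so that $\langle v_{\mathbf z},g\rangle=g(\mathbf z)$. Write $uv^\top$ for the operator $g\mapsto\langle v,g\rangle u$, and set

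$$B(t)=n\int v_{(t,\mathbf x)}v_{(t,\mathbf x)}^\top\,w(t|\mathbf x)\,d\mathbf x.$$

Then $\int_0^1B(t)\,dt=I$. With $v_i=v_{(t,\mathbf X_i(t))}$, inequality (2.3) says that $\sum_iR_i\lambda\,v_iv_i^\top\succeq B(t)$.

**Lemma 4** *There is a positive definite operator $\Gamma_0$ on $G$ such that $\|g\|_\infty^2\le\langle g,\Gamma_0g\rangle$ for $g\in G$ and*

$$\langle h,\Gamma_0h\rangle\le C\|\psi-\phi\|_2^{2(1-p'/p)}\qquad\text{for }h=\Pi_J(\psi-\phi),\quad\psi,\phi\in\Phi.$$

*Proof.* Set $\Delta_0=\Pi_1$ and $\Delta_l=\Pi_{2^l}-\Pi_{2^{l-1}}$ for $l\ge1$. Define

$$\langle g,\Gamma_0g\rangle=C_1\sum_{2^l\le J}2^{2lp'}\|\Delta_lg\|_2^2.$$

Since $p'>d/2$, the first assertion follows from (2.2) and the Schwarz inequality if $C_1$ is large. The second follows from $p'<p$ and $\|\Delta_lh\|_2\le\min(\|\psi-\phi\|_2,\,C2^{-lp})$.

Now set

$$\kappa=n^{-2a},\qquad\Gamma=\Gamma_0/\kappa,\qquad\epsilon=\eta/10.$$

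Take $c$ so small that

$$n^{-a/4}+n^{-a(4b-1)}+nJ^{-2p}=o(\epsilon^3). \tag{3.3}$$

From now on, $\hat\psi$ denotes the estimate of Lemma 2 for the interval $[0,1]$. When the conclusion of that lemma holds, Lemma 4 gives

$$\langle h,\Gamma h\rangle\le Cn^{-a},\qquad h=\Pi_J(\hat\psi-\phi). \tag{3.4}$$

Define

$$A(t)=\Gamma+(1-5\epsilon)\int_t^1B(u)\,du.$$

By Lemma 4, $\langle v_{\mathbf z},\Gamma^{-1}v_{\mathbf z}\rangle\le\kappa$ and $\int_0^{t_0}B\preceq Ln^a\kappa\,\Gamma\preceq\Gamma$. Consequently,

$$\langle v_{\mathbf z},A(t)^{-1}v_{\mathbf z}\rangle\le\kappa,\qquad A(t_0)\succeq(1-5\epsilon)I. \tag{3.5}$$

### The transformation

Let $\mu$ be the distribution of a Brownian motion $W$ that starts at $\epsilon$ and is stopped when it leaves $(0,1)$. Let $\tau^*$ be the exit time, and set $\tau=\min(\tau^*,\log n)$. Under $\mu$, the path exits at $1$ with probability $\epsilon$. Also, $E\tau^*=\epsilon(1-\epsilon)$ and $P(\tau^*>s)\le Ce^{-4s}$. Hence

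$$\epsilon(1-2\epsilon)\le\int\tau\,d\mu\le\epsilon. \tag{3.6}$$

On $(t_0,1]$, add artificial events for subject $i$ at rate $R_ie^\alpha(1-\epsilon)/\epsilon$, by thinning an independent Poisson process. They have no effect on the data. Attach to each real event a path drawn from $\mu$ conditioned to exit at $1$, and to each artificial event a path drawn from $\mu$ conditioned to exit at $0$. In the filtration enlarged by these draws, the pooled events of subject $i$ form a marked point process with intensity measure

$$R_i\,\epsilon^{-1}e^\alpha\,\{1+(e^g-1)W(\tau^*)\}\,\mu(dW),\qquad g=\phi-\alpha. \tag{3.7}$$

Number the pooled events in order of time. Event $j$ has time $t_j$, location $\mathbf z_j\in\mathcal T\times\mathcal X$, path $W_j$ and truncated exit time $\tau_j$. Its response is

$$y_j=W_j(\tau_j)-\epsilon+\tau_j\,\alpha(\mathbf z_j).$$

Start with $D_{t_0}=A(t_0)^{1/2}$ and $V_{t_0}=0$. These operators are constant between events. At event $j$, set

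$$u_j=D_{t_j-}A(t_j)^{-1}v_{\mathbf z_j},\qquad D_{t_j}=D_{t_j-}-\tau_ju_jv_{\mathbf z_j}^\top,\qquad V_{t_j}=V_{t_j-}+\tau_ju_ju_j^\top. \tag{3.8}$$

The potential is

$$\Psi_t=V_t+D_tA(t)^{-1}D_t^\top,\qquad\Psi_{t_0}=I.$$

If its largest eigenvalue reaches $1+\epsilon$, the recursion *halts*: all later $u_j$ are set to zero and $\Psi$ is frozen.

Set $F_t=D_{t-}A(t)^{-1}$. Before halting, the derivative of $\Psi$ between events and its jump at event $j$ are

$$\Psi_t'=(1-5\epsilon)F_tB(t)F_t^\top,\qquad\Xi_j=-\tau_j\{1-\tau_j\langle v_{\mathbf z_j},A(t_j)^{-1}v_{\mathbf z_j}\rangle\}\,u_ju_j^\top. \tag{3.9}$$

By (3.5) and $\kappa\log n\le\epsilon$, the expression in braces lies in $[1-\epsilon,1]$. Thus $\Psi$ jumps only downward, and

$$V_t\preceq\Psi_t\preceq(1+\epsilon)I\qquad\text{for all }t. \tag{3.10}$$

Finally, let $\xi_1$ and $\xi_2$ be standard normal vectors in $G$, independent of each other and of everything else, and set

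$$Z_0=\sum_jy_ju_j+D_1\Pi_J\hat\psi+\{(1+\epsilon)I-V_1\}^{1/2}\xi_1+\epsilon^{1/2}\xi_2.$$

The construction of $Z_0$ uses only the data and independent randomization.

### Distribution of the output

Let $\sigma$ be the first time at which (3.2) fails, or at which the elapsed set of times violating (2.3) has measure exceeding $1/n$. Set $\sigma=1$ if there is no such time.

**Lemma 5** *The event that the recursion halts by time $\sigma$ is negligible.*

*Proof.* Consider a time before $\sigma$ and before halting. By (3.5) and (3.10),

$$|F_tv_{\mathbf z}|^2\le2\kappa\qquad\text{for all }\mathbf z. \tag{3.11}$$

Set $\theta=\epsilon/(\kappa\log n)$. Each jump $\Xi$ has rank at most one and satisfies $\|\theta\Xi\|\le2\epsilon$. By (3.9), an event of subject $i$ therefore satisfies

$$e^{\theta\Xi}-I\preceq-(1-\epsilon)^2\,\theta\tau\,F_tv_iv_i^\top F_t^\top.$$

By (3.2) and (3.3), $|g|\le\epsilon$. By (3.6), the integral of $\tau$ against (3.7) is then at least $R_i\lambda e^{-\epsilon}(1-2\epsilon)$. Hence

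$$\theta\Psi_t'+\int(e^{\theta\Xi}-I)\,\nu_t(d\Xi)\preceq\theta(1-5\epsilon)\,F_t\Big\{B(t)-\sum_iR_i\lambda\,v_iv_i^\top\Big\}F_t^\top.$$

When (2.3) holds, the right side is negative semidefinite. Otherwise, by (3.11), it is at most $2\theta\kappa Ln\,I\preceq nI$. The latter times have measure at most $1/n$. Lemma 1 now bounds the probability of halting by

$$CJ^d\exp\{-\epsilon^2/(\kappa\log n)\},$$

which is negligible by (3.3).

Under the normalized measure (3.7), $W$ has a density process proportional to $1+(e^g-1)W(s)$ with respect to $\mu$. By Girsanov's theorem it is, up to the exit time, a Brownian motion with drift

$$\frac{e^g-1}{1+(e^g-1)W(s)}.$$

This drift lies between $1-e^{-g}$ and $e^g-1$, so it differs from $g$ by at most $Cg^2$. Let $e_j$ be $W_j(\tau_j)-\epsilon$ minus the integral of the drift over $[0,\tau_j]$. Then

$$y_j=e_j+\tau_j\{\bar\phi(\mathbf z_j)+r_j\},\qquad|r_j|\le C\{g^2(\mathbf z_j)+J^{-p}\}. \tag{3.12}$$

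**Lemma 6** *The vector $\zeta=\sum_je_ju_j+\{(1+\epsilon)I-V_1\}^{1/2}\xi_1$ has exactly the distribution $\mathcal N(0,(1+\epsilon)I)$.*

*Proof.* Under the normalized measure (3.7), $e_j$ is a Brownian motion evaluated at the bounded stopping time $\tau_j$. Thus $\exp(\mathrm ise_j+s^2\tau_j/2)$ has mean one for every real $s$. The vector $u_j$ is determined by the past and by the time and subject of the event. Hence, for $h\in G$, the pure jump process

$$\mathcal E_t=\prod_{t_j\le t}\exp\big\{\mathrm i\langle h,u_j\rangle e_j+\tfrac12\langle h,u_j\rangle^2\tau_j\big\}$$

has zero compensator and is a local martingale. Its modulus is $\exp\{\langle h,V_th\rangle/2\}$, which is bounded by (3.10). Therefore $E\mathcal E_1=1$. Integrating first over $\xi_1$, we obtain

$$Ee^{\mathrm i\langle h,\zeta\rangle}=e^{-(1+\epsilon)|h|^2/2}\,E\mathcal E_1=e^{-(1+\epsilon)|h|^2/2},$$

as desired.

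We can now prove the theorem. By (3.8), $\sum_j\tau_j\bar\phi(\mathbf z_j)u_j=(D_{t_0}-D_1)\bar\phi$. Together with (3.12), this gives

$$Z_0=A(t_0)^{1/2}\bar\phi+\zeta+\epsilon^{1/2}\xi_2+\Delta,\qquad\Delta=\sum_j\tau_jr_ju_j+D_1\Pi_J(\hat\psi-\phi).$$

Let $\Omega_1\subset\Omega_0$ be the event on which (3.2) and (3.4) hold and the recursion does not halt. By Lemmas 2, 3 and 5, its complement has probability at most $\pi_-(w)+C/n$.

On $\Omega_1$, (3.10) gives $V_1\preceq2I$ and $D_1\Gamma^{-1}D_1^\top\preceq2I$. By the Schwarz inequality and (3.4),

$$|\Delta|^2\le4\sum_j\tau_jr_j^2+Cn^{-a}.$$

Moreover, by (3.2), (3.6), (3.7) and (3.12),

$$E\sum_{t_j\le\sigma}\tau_jr_j^2\le Cn\int_{t_0}^1\{(nt)^{-4b}+J^{-2p}\}\,dt\le C\{n^{-a(4b-1)}+nJ^{-2p}\}.$$

It follows from (3.3) that $E(|\Delta|^2;\Omega_1)\le C\epsilon^3$.

Conditionally on everything except $\xi_2$, removing $\Delta$ changes the distribution of $Z_0$ by at most $\min(1,|\Delta|\epsilon^{-1/2})$ in total variation. By Lemma 6,

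$$\big\|\mathcal L(Z_0)-\mathcal N\big(A(t_0)^{1/2}\bar\phi,\,(1+2\epsilon)I\big)\big\|\le\pi_-(w)+C\epsilon.$$

Multiplying by $A(t_0)^{-1/2}$ turns this normal distribution into one with mean $\bar\phi$ and a known covariance. By (3.5), that covariance is at most

$$\frac{1+2\epsilon}{1-5\epsilon}\,I\preceq(1-\eta)^{-1}I.$$

Add independent normal noise to make it exactly $(1-\eta)^{-1}I$, and append pure noise of the same level on the orthogonal complement of $G$ in $L_2(nw)$. The result has distribution $Q_{\bar\phi,(1-\eta)w}$. This is within $Cn^{1/2}J^{-p}\le C\epsilon$ of $Q_{\phi,(1-\eta)w}$, which completes the proof of Theorem 1.

## 4 Proof of Theorem 2

We keep the notation $\epsilon$, $\mu$, $\tau^*$, $\tau$, $v_{\mathbf z}$ and $B(t)$.

**Lemma 7** *Let $Z$ have distribution $Q_{\phi,w'}$, where $\phi\in\Phi$ and $w'\ge w_0>0$, and let $K\le n$. With probability at least $1-1/n$,*

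$$\|\Pi_KZ-\phi\|_\infty\le C\big[K^{-p}+\{K^d(\log n)/(nw_0)\}^{1/2}\big].$$

*Proof.* By (2.2), each value of $\Pi_KZ-\Pi_K\phi$ is centered normal with variance at most $CK^d/(nw_0)$. This function is a polynomial of fixed degree on each of $K^{M+1}$ cubes. Its supremum norm is therefore at most a constant times its largest absolute value at $CK^{M+1}$ fixed points. A union bound and (2.2) give the result.

Split the given observation into independent white noise observations of weights $\epsilon w$ and $(1+8\epsilon)w$. Apply Lemma 7 to the first, with $K\asymp n^{1/(2p+d)}$, and round the result to a countable dense subset of $G$. This gives $\alpha\in G$ such that, if $c$ is small enough,

$$n\|\phi-\alpha\|_\infty^4\le\epsilon^2 \tag{4.1}$$

with probability at least $1-1/n$. Here we have used $p>d/2$. The construction below is defined for every $\alpha$, and we analyze it conditionally on an $\alpha$ that satisfies (4.1).

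**A representation of the data.** Draw $U$. Proceeding in time, propose events for subject $i$ at rate $R_ie^\alpha/\epsilon$. For each proposal run a path $W$ from $\epsilon$ until it leaves $(0,1)$, and accept the proposal if the path exits at $1$. Update $R_i$ and $\mathbf X_i$ by applying the follow-up rule to the accepted events.

Let $P^*$ be the distribution of this construction when the path for a proposal at $\mathbf z$ is drawn from

$$[1+\gamma\{W(\tau^*)-\epsilon\}]\,\mu(dW),\qquad\gamma=\frac{e^{g(\mathbf z)}-1}{1-\epsilon},\qquad g=\phi-\alpha.$$

The acceptance probability is $\epsilon e^g$, so the accepted events have intensity (2.1). Thus $P^*$ reproduces the distribution of the data. By Girsanov's theorem, the path has drift

$$\frac\gamma{1+\gamma(W-\epsilon)}=\frac{g(\mathbf z)}{1-\epsilon}+O(g^2(\mathbf z)).$$

For $h\in G$, let $\tilde P_h$ be the distribution of the construction when the path instead has constant drift $h(\mathbf z)/(1-\epsilon)$. Under $P^*$, the expected number of proposals is at most $Cn/\epsilon$, and each path has conditional expected duration at most $2\epsilon$. For $h=\bar\phi-\alpha$, the Kullback–Leibler divergence of $P^*$ from $\tilde P_h$ is therefore at most $Cn(\|g\|_\infty^4+J^{-2p})$. By (3.3), (4.1) and Pinsker's inequality,

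$$\|P^*-\tilde P_{\bar\phi-\alpha}\|\le C\epsilon. \tag{4.2}$$

**The information used.** Set

$$H=(1-\epsilon)^{-2}\sum_j\tau_j^*\,v_{\mathbf z_j}v_{\mathbf z_j}^\top,$$

where the sum is over all proposals. We claim that

$$P^*(\|H\|\ge1+8\epsilon)\le\pi_+(w)+C/n. \tag{4.3}$$

Except with probability $C/n$, we have $\tau_j^*=\tau_j$ for all $j$. By (2.2), $|v_{\mathbf z}|^2\le\kappa_1:=CJ^d/n$. We apply Lemma 1, with $\theta=\epsilon/(\kappa_1\log n)$, to

$$\Psi_t=\sum_{t_j\le t}\tau_j\,v_{\mathbf z_j}v_{\mathbf z_j}^\top-(1+4\epsilon)\int_0^tB(u)\,du.$$

Each jump satisfies $e^{\theta\Xi}-I\preceq(1+\epsilon)\theta\Xi$. By (4.1), $|\gamma|\le\epsilon$ and $e^\alpha\le(1+\epsilon)\lambda$ for large $n$. Using (3.6), we get

$$\theta\Psi_t'+\int(e^{\theta\Xi}-I)\,\nu_t(d\Xi)\preceq\theta(1+4\epsilon)\Big\{\sum_iR_i\lambda\,v_iv_i^\top-B(t)\Big\}.$$

The right side is negative semidefinite when the reverse of (2.3) holds, and it is always at most $nI$. Stop when the exceptional times have measure exceeding $1/n$. If $2c<1-\beta d$, Lemma 1 shows that $\sum_j\tau_jv_{\mathbf z_j}v_{\mathbf z_j}^\top\preceq(1+5\epsilon)I$, apart from an event of probability $\pi_+(w)$ and a negligible event. Since $(1+5\epsilon)(1-\epsilon)^{-2}<1+8\epsilon$, (4.3) follows.

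**Completion to a Gaussian shift.** Run the paths one after another, so that the sum defining $H$ grows continuously. Modify $\tilde P_h$ by switching off the drift when the norm of this sum first reaches $1+8\epsilon$. Let $H_0$ be the sum accumulated while the drift is on. At the end, draw an additional vector with conditional distribution $\mathcal N(H_1h,H_1)$, where $H_1=(1+8\epsilon)I-H_0$. Call the resulting distribution $P_h$. By Girsanov's theorem,

$$\frac{dP_h}{dP_0}=\exp\big\{\langle h,Y\rangle-\tfrac12(1+8\epsilon)|h|^2\big\}.$$

Here $Y$ is the additional vector plus $(1-\epsilon)^{-1}\sum_jv_{\mathbf z_j}\int dW_j$, with the integrals taken while the drift is on.

This density integrates to one for every $h$. Hence $Y$ is sufficient, and under $P_h$ it has distribution $\mathcal N((1+8\epsilon)h,(1+8\epsilon)I)$. So one randomized transformation, not depending on $h$, maps this normal distribution to $P_h$.

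Project the second white noise observation onto $G$ in $L_2(nw)$, subtract $\alpha$, and multiply by $1+8\epsilon$. The distribution of the result is within $Cn^{1/2}J^{-p}$ of the distribution of $Y$ for $h=\bar\phi-\alpha$. Apply the transformation just described and report the resulting data.

The constructions under $P_h$ and $\tilde P_h$ agree until the drift is switched off. By (4.2) and (4.3), the total error is at most $\pi_+(w)+C\epsilon$. This completes the proof of Theorem 2.

## 5 Proof of Theorem 3

As in Brown and Zhang (1998), we compare the two experiments through the problem of guessing many signs.

Choose $s\in\mathcal S$ of size $d$, and divide the unit cube in these variables into $m=k^d$ equal cubes. Choose $k=k_n$ so that $m/n\to A$, where $A$ is a large constant. Let $\psi_1,\dots,\psi_m$ be copies, rescaled to these cubes, of a fixed nonzero smooth function that is bounded by one and compactly supported in $(0,1)^d$. For independent symmetric signs $\theta_1,\dots,\theta_m$, set

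$$\phi_\theta=\gamma\sum_j\theta_j\psi_j,\qquad\gamma=hm^{-1/2}.$$

The Hölder norm of $\phi_\theta$ is at most $Chk^{p-d/2}$. Thus $\phi_\theta\in\Phi$ if $h$ is a small constant, not depending on $A$. If $p<d/2$, the same holds for every fixed $h$ once $n$ is large. For guesses $\hat\theta_j\in\{-1,1\}$, set

$$Y=m^{-1/2}\sum_j\hat\theta_j\theta_j.$$

Under $Q_{\phi_\theta,w_0}$, let $\hat\theta_j$ be the sign of $\int\psi_j\,dZ$. The products $\hat\theta_j\theta_j$ are independent, with a common mean asymptotic to $c_1\gamma(n/m)^{1/2}$. Here $c_1>0$ depends only on $w_0$ and the fixed function. Consequently,

$$Y\xrightarrow{d}\mathcal N(c_1hA^{-1/2},1). \tag{5.1}$$

Now generate the data from $U$ and a unit Poisson process on $\mathcal T\times\{1,\dots,n\}\times(0,\infty)$. Taking the points in order of time, let $(t,i,y)$ be an event if $R_i(t)=1$ and $y\le\exp\phi_\theta(t|\mathbf X_i(t))$. Only points with $y\le e^\gamma$ matter. A sign has to be consulted only if $y>e^{-\gamma}$, and then only one. The expected number of signs consulted is therefore at most $3n\gamma$ for large $n$.

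Condition on $U$, the Poisson process, the signs consulted, and any further randomization. Guesses based on the data are then fixed, while the other signs remain independent and symmetric. Replace the terms of $Y$ that correspond to consulted signs by fresh symmetric signs. The result $Y'$ is a normalized sum of $m$ independent symmetric signs, so

$$Y'\xrightarrow{d}\mathcal N(0,1),\qquad\limsup_nE|Y-Y'|\le6h/A. \tag{5.2}$$

Apply the white noise guesses to the output of the given transformation. By (5.2), $\limsup_nE\sin Y\le6h/A$. Under true white noise, (5.1) gives

$$E\sin Y\to e^{-1/2}\sin(c_1hA^{-1/2}).$$

For fixed $h$ and large $A$, the latter value is strictly greater. The two expectations differ by at most twice the supremum in the theorem, which proves the first assertion.

If $p<d/2$, take $h=A^{3/4}$ and consider the event $\{Y>A^{1/8}\}$. As $n\to\infty$ and then $A\to\infty$, its probability tends to one under white noise by (5.1), and to zero under the transformed data by (5.2). This proves the second assertion.

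## 6 Appendix. Proofs of Proposition 1 and the corollaries

**Proof of Proposition 1.** Fix $t$ and give $G^\circ$ the inner product $n\int gh\,w(t|\mathbf x)\,d\mathbf x$. Then $\mathcal I_t$ is a sum of independent positive semidefinite forms. By (2.2), each has norm at most $CJ^d/n$. By the matrix Chernoff inequalities [Tropp (2012), Theorem 1.1], in either case the required inequality fails at time $t$ with probability at most

$$CJ^d\exp\{-\eta^2n/(CJ^d)\}.$$

If $2c<1-\beta d$, this is at most $Cn^{-2}$. The conclusion follows from Fubini's theorem and Markov's inequality.

**Proof of Corollary 1.** The event locations $(t,\mathbf X_i(t))$ of one subject have mean measure $\iota(\mathbf z)\,d\mathbf z$. Their number has a bounded second moment, since the intensity is bounded. From the first $\lceil n^{1/2}\rceil$ subjects, form the histogram estimate $\hat\iota$ on cubes of side $1/\lceil\log n\rceil$. By Chebyshev's inequality, there is a sequence $\eta_n\to0$, depending only on the assumptions, such that

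$$P(\|\hat\iota-\iota\|_\infty>\eta_n)\to0.$$

We may take $\eta_n\ge1/\log n$.

Let $w$ be $\hat\iota-2\eta_n$ truncated to $[L^{-1},L]$. With probability tending to one, $\iota-3\eta_n\le w\le\iota-\eta_n$. Conditionally on the first group, apply Theorem 1 and Proposition 1 to the remaining $n'$ subjects. The conclusion holds with $\hat w=(n'/n)\{1-(n')^{-c}\}w$.

**Proof of Corollary 2.** Total variation distance does not increase under measurable maps. The result follows from Theorem 1 and Lemma 7.
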